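\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\rline}{{\mathbb R}}
\newcommand{\bbm}[1]{\left[\begin{matrix} #1 \end{matrix}\right]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newenvironment{pf}{\par\vspace{.1cm}\noindent{\sc Proof.}\ }
  {\hfill$\Box$\par\vspace{.3cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Gramian Error Bound for Kron Reduction
of Open Linear Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Prawira Negara, Burohman and
Jayawardhana for the Kron reduction of unmeasured complexes in an
asymptotically stable, open, single-species single-substrate chemical reaction
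network (CRN). A resolvent identity splits the error into one term for each
removed complex, and a single elementary estimate bounds both factors of every
term. The proof needs neither an induction over the removed complexes nor a
spectral decomposition. It also does not need detailed balance, on which the
original proof relies, and it applies to every linear system whose state matrix
is Metzler and Hurwitz. Finally, two examples show that the constant $2$ in the
bound is optimal for this class, and that the sign condition used in the
original proof can fail for complex-balanced networks.
\end{abstract}

\begin{IEEEkeywords}
Kron reduction, error bound, generalized Gramians, Metzler matrices, chemical
reaction networks.
\end{IEEEkeywords}

\section{Introduction}

Kinetic models of biochemical processes usually contain many more species than
can be measured. For simulation and control, one would like to eliminate the
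unmeasured ones while keeping a model that can be read as a chemical reaction
network (CRN). Kron reduction, which originates in circuit theory (see
\cite{DB}) and is applied to biochemical networks in \cite{Rao}, achieves this
by taking a Schur complement of the weighted Laplacian. To decide which
complexes to eliminate, it is useful to have an error bound that can be
evaluated before any reduced model is computed.

In the formulation of \cite{vdS}, an open mass-action CRN whose complexes are
single species, called a single-species single-substrate (SS) CRN, is the linear
system
\begin{equation}\label{eq:sys}
\Sigma:\quad \dot x=Ax+Bu,\quad y=Cx,
\end{equation}
with $A=-(L+R)$. Here $x(t)\in\rline^n$ contains the concentrations,
$u(t)\in\rline^m$ the inflows and $y(t)\in\rline^p$ the measurements, $L$ is the
weighted Laplacian of the reaction graph, and $R$ is the diagonal matrix of
outflow rate constants.

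For general stable linear systems, a priori error bounds are classical for
balanced truncation \cite{Enns} and for balanced singular perturbation
\cite{LA}. In \cite{RV}, Reis and Virnik adapt these methods to positive systems
by using diagonal solutions of the usual Lyapunov inequalities. In \cite{BSJ},
Besselink {\it et al.} bound the error of clustering in tree networks by means
of diagonal edge Gramians and the diagonal of the inverse edge Laplacian. More
recently, Leiter and Zelazo \cite{LZ} combine a factorization of the error
system with positivity to analyze reduction by orthogonal projection.

For the Kron reduction of \eqref{eq:sys}, Prawira Negara, Burohman and
Jayawardhana show in \cite[Theorem~5.6]{NBJ} that the removal of the unmeasured
complexes $r+1,\dots,n$ causes an error whose $\mathcal L_2$-gain is at most
\[
2\sum_{i=r+1}^n M_{ii}\sqrt{\pi_i^c\pi_i^o},
\]
where $M=(L+R)^{-1}$ and $\pi_i^c,\pi_i^o$ are the entries of diagonal
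generalized Gramians. Their proof adapts that of \cite[Theorem~11]{BSJ}. It
shows that the Gramians are inherited when one complex is removed, bounds the
error of this step through a block inversion and an eigenvalue expansion, and
then iterates. Detailed balance is used to make the residues in the expansion
non-negative. Whether they remain so for complex-balanced networks is left open
in \cite[Remark~5.4]{NBJ}, and for such networks an additional frequency-domain
inequality has to be verified case by case.

In this paper we prove the bound directly, for every open SS CRN for which $M$
exists. The idea is to keep the reduced model in the original $n$ coordinates,
where Kron reduction only replaces $sI-A$ by $sE-A$ with $E=\diag(I_r,0)$. The
error is then a sum of $n-r$ matrices of rank at most one. Since both $sI$ and
$sE$ are diagonal, the same estimate applies to the two factors of each of these
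matrices. Two ingredients of this estimate are borrowed. Bounding the factors of
the error by the Lyapunov inequalities is the device of \cite{Enns,BSJ,NBJ}. The
entrywise comparison of an inverse with that of an M-matrix is due to Ostrowski
\cite{Ost}, and it is closely related to positive dominance in \cite{Ran}. We
prove what we need of both.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:bound} contains
the proof. Two examples are discussed in Section~\ref{sec:examples}, and
Section~\ref{sec:concl} concludes the paper.

\section{Preliminaries}\label{sec:prelim}

The relations $\le$, $\ge$ and the modulus $|\cdot|$ are understood entrywise,
while $\preceq$ denotes the semidefinite order. We write $e_i$ for the $i$-th
unit vector, $w^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean
norm and its induced matrix norm, and $\|\cdot\|_2$ for the norm of
$\mathcal L_2[0,\infty)$.

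\subsection{Open SS CRN and Metzler matrices}

A real square matrix is \emph{Metzler} if its off-diagonal entries are
non-negative, and \emph{Hurwitz} if its eigenvalues have negative real parts.
The matrix $A=-(L+R)$ of an open SS CRN is Metzler and has non-positive column
sums. As in \cite{NBJ}, we assume that it is invertible, since the bound is
stated in terms of $M=-A^{-1}$. The Gershgorin discs of its columns meet the
closed right half-plane at most in the origin, so $A$ is then Hurwitz.

From now on, we only use that $A$ is Metzler and Hurwitz. If $\alpha$ is so
large that $A+\alpha I\ge0$, the power series of
$e^{(A+\alpha I)t}$ shows that $e^{At}\ge0$ for $t\ge0$. This gives the familiar
property
\begin{equation}\label{eq:M}
M=-A^{-1}=\int_0^\infty e^{At}\,dt\ \ge\ 0 .
\end{equation}

\subsection{Kron reduction}

Let $1\le r<n$, and number the complexes so that the last $n-r$ are to be
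removed. These complexes are not measured, so that
\begin{equation}\label{eq:part}
A=\bbm{A_{11}&A_{12}\\A_{21}&A_{22}},\quad B=\bbm{B_1\\B_2},\quad
C=\bbm{C_1&0},
\end{equation}
with $A_{11}\in\rline^{r\times r}$. By the same power series, $e^{A_{22}t}$ lies
between $0$ and the lower right block of $e^{At}$. Hence it tends to zero, and
$A_{22}$ is invertible. The Kron-reduced model is
\begin{equation}\label{eq:red}
\hat\Sigma_r:\quad \dot{\hat x}=\hat A\hat x+\hat Bu,\quad \hat y_r=C_1\hat x,
\end{equation}
where $\hat A=A_{11}-A_{12}A_{22}^{-1}A_{21}$ and
$\hat B=B_1-A_{12}A_{22}^{-1}B_2$.

\subsection{Generalized Gramians}

We use the Gramians of \cite[Definition~5.1]{NBJ}.

\begin{definition}\label{def:gram}
Non-negative diagonal matrices $P=\diag(\pi_1^c,\dots,\pi_n^c)$ and
$Q=\diag(\pi_1^o,\dots,\pi_n^o)$ are \emph{generalized Gramians} of $\Sigma$ if
\begin{align}
AP+PA^T+BB^T&\preceq0,\label{eq:P}\\
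A^TQ+QA+A^TC^TCA&\preceq0.\label{eq:Q}
\end{align}
\end{definition}

Note that \eqref{eq:Q} contains $CA$ in place of $C$. The corresponding solution
of the usual observability inequality is $M^TQM$, which need not be diagonal, so
the setting differs from that of \cite{LA,RV}.

\section{Error bound of Kron-reduced open SS CRN}\label{sec:bound}

We first establish the estimate that will be applied to each of the two
Gramians.

\begin{proposition}\label{prop:est}
Let $A=[a_{kl}]$ be Metzler and Hurwitz, let $M=-A^{-1}$, and let
$S=\diag(s_1,\dots,s_n)$ be a complex matrix with $\re s_k\ge0$ for all $k$.
Then $S-A$ is invertible. Moreover, if $X=\diag(\pi_1,\dots,\pi_n)\ge0$ and a
real matrix $F$ satisfy $A^TX+XA+F^TF\preceq0$, then
\begin{equation}\label{eq:est}
\|F(S-A)^{-1}e_i\|^2\le 2\pi_iM_{ii},\qquad i=1,\dots,n.
\end{equation}
\end{proposition}

\begin{pf}
Suppose that $(S-A)w=f$. The triangle inequality in the $k$-th row gives
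\[
-a_{kk}|w_k|\le|(s_k-a_{kk})w_k|\le|f_k|+\sum_{l\ne k}a_{kl}|w_l| .
\]
Thus $-A|w|\le|f|$, and multiplication by $M\ge0$ yields $|w|\le M|f|$. Taking
$f=0$ shows that $S-A$ is invertible. Taking $f=e_i$, we have $|w_i|\le M_{ii}$
and $-Aw=e_i-Sw$. Therefore
\begin{align*}
\|Fw\|^2&\le-2\re(w^HXAw)\\
&=2\pi_i\re w_i-2\sum_{k=1}^n\pi_k(\re s_k)|w_k|^2\le2\pi_iM_{ii},
\end{align*}
which is \eqref{eq:est}.
\end{pf}

The following theorem is \cite[Theorem~5.6]{NBJ}, with no balancing assumption.

\begin{theorem}\label{thm:main}
Consider a system $\Sigma$ as in \eqref{eq:sys} with $A$ Metzler and Hurwitz,
for instance an open SS CRN with $L+R$ invertible, and let $P$ and $Q$ be
generalized Gramians of $\Sigma$. Let $\hat\Sigma_r$ be obtained by removing
$n-r$ unmeasured complexes as in \eqref{eq:part} and \eqref{eq:red}. Then
$\hat A$ is Hurwitz and, for $x(0)=0$, $\hat x(0)=0$ and every
$u\in\mathcal L_2[0,\infty)$,
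\begin{equation}\label{eq:bound}
\|y-\hat y_r\|_2\le
2\left(\sum_{i=r+1}^nM_{ii}\sqrt{\pi_i^c\pi_i^o}\right)\|u\|_2,
\end{equation}
where $M_{ii}$ is the $i$-th diagonal entry of $M=-A^{-1}$.
\end{theorem}

\begin{pf}
Let $E=\diag(I_r,0)$ and $\re s\ge0$. By Proposition~\ref{prop:est}, the
inverses
\[
\Phi=(sI-A)^{-1}\quad\text{and}\quad\Psi=(sE-A)^{-1}
\]
exist. The Schur complement of $-A_{22}$ in $sE-A$ is $sI-\hat A$, which is
therefore invertible too. Hence $\hat A$ is Hurwitz. Eliminating the second
block of $z$ from $(sE-A)z=B$ leaves $(sI-\hat A)z_1=\hat B$, so the transfer
functions of $\Sigma$ and $\hat\Sigma_r$ are $G(s)=C\Phi B$ and
$\hat G(s)=CE\Psi B$.

Multiply the identity
\[
(sE-A)-(sI-A)E=-A(I-E)
\]
by $C\Phi$ on the left and by $\Psi B$ on the right. Since $\Phi A=A\Phi$ and
$I-E=\sum_{i>r}e_ie_i^T$, we obtain
\begin{equation}\label{eq:split}
G(s)-\hat G(s)=-\sum_{i=r+1}^n(CA\Phi e_i)(B^T\Psi^Te_i)^T .
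\end{equation}
By \eqref{eq:Q}, Proposition~\ref{prop:est} applies to $A$ with
$(S,X,F)=(sI,Q,CA)$. By \eqref{eq:P}, it also applies to the Metzler and Hurwitz
matrix $A^T$ with $(S,X,F)=(sE,P,B^T)$. As $M$ and $M^T$ have the same diagonal,
this gives
\[
\|CA\Phi e_i\|^2\le2\pi_i^oM_{ii},\qquad
\|B^T\Psi^Te_i\|^2\le2\pi_i^cM_{ii}.
\]
Thus the $i$-th term of \eqref{eq:split} has norm at most
$2M_{ii}\sqrt{\pi_i^c\pi_i^o}$. Summing over $i$ and applying Plancherel's
theorem on $s=j\omega$ proves \eqref{eq:bound}.
\end{pf}

\begin{remark}
The identity \eqref{eq:split} treats all removed complexes at once, so the
intermediate reduced models and their Gramians \cite[Proposition~5.2]{NBJ} are
not needed. The inequality $|w_i|\le M_{ii}$ replaces the symmetrization, the
eigenvalue expansion and the two optimizations over frequency in the proof of
\cite[Proposition~5.3]{NBJ}. It does not rely on any symmetry of $A$, which is
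why detailed balance plays no role. In particular, \eqref{eq:bound} holds
without any further test when unmeasured complexes are removed from the
activated sludge model or from McKeithan's network in \cite[Section~VI]{NBJ}.
\end{remark}

\section{Examples}\label{sec:examples}

In this section we consider two small networks that are not detailed-balanced.
The first concerns the constant in Theorem~\ref{thm:main}, and the second
concerns the question in \cite[Remark~5.4]{NBJ}.

\subsection{An irreversible pathway}

For $k>0$, consider the pathway
\[
\emptyset\xrightarrow{\ u\ }x_2\xrightarrow{\ 1\ }x_1
\xrightarrow{\ k\ }\emptyset ,
\]
in which $x_1$ is measured and $x_2$ is removed. We have
\[
A=\bbm{-k&1\\0&-1},\quad B=\bbm{0\\1},\quad C=\bbm{1&0},
\]
so that $M_{22}=1$, $\hat A=-k$ and $\hat B=1$. The error
\[
G(s)-\hat G(s)=\frac{-s}{(s+1)(s+k)}
\]
has $\mathcal H_\infty$-norm $1/(1+k)$, attained at $\omega=\sqrt k$. The
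matrices
\[
P=\diag\left(\frac{(1+k)^2}{8k^2},\frac{1+k}{2}\right),\quad
Q=\diag\left(k,\frac12\right)
\]
are generalized Gramians. Indeed, the left-hand side of \eqref{eq:P} has
negative trace and zero determinant, and that of \eqref{eq:Q} equals
$\diag(-k^2,0)$. The gain bound in \eqref{eq:bound} is then $\sqrt{1+k}$. Both
the true gain and the bound tend to $1$ as $k\to0$, so the factor $2$ in
Theorem~\ref{thm:main} cannot be replaced by a smaller constant.

\subsection{A complex-balanced cycle}

For $r=n-1$, the proof in \cite{NBJ} uses that the scalar function
\[
N(s)=-A_{22}^{-1}+A_{22}^{-2}A_{21}(sI-\hat A)^{-1}A_{12}
\]
has non-negative residues, denoted there by $c_i$. Consider the cycle
$x_1\to x_2\to x_3\to x_1$ with unit rate constants, which is complex-balanced.
Add an inflow at $x_1$ and an outflow with rate constant $3/2$ at $x_2$, measure
$x_2$, and remove $x_3$. Then
\[
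A=\bbm{-1&0&1\\1&-5/2&0\\0&1&-1},\qquad \hat A=\bbm{-1&1\\1&-5/2},
\]
and
\[
N(s)=1+\frac{2/5}{s+1/2}-\frac{2/5}{s+3}.
\]
One residue is negative, so complex balance does not guarantee the sign
condition. Theorem~\ref{thm:main} nevertheless applies, because
$\det A=-3/2\ne0$.

\section{Conclusions}\label{sec:concl}

We have derived the Gramian error bound for the Kron reduction of unmeasured
complexes from one resolvent identity and one estimate. Besides the diagonal
Gramians, the argument requires only a Metzler and Hurwitz state matrix. The
bound therefore holds for all asymptotically stable open SS CRN, whether or not
they are detailed-balanced, and its constant is optimal for this class.

\begin{thebibliography}{99}

\bibitem{DB}
F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with applications to
electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~60, no.~1,
pp.~150--163, 2013.

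\bibitem{Rao}
S.~Rao, A.~van der Schaft, K.~van Eunen, B.~M. Bakker, and B.~Jayawardhana,
``A model reduction method for biochemical reaction networks,''
\emph{BMC Syst. Biol.}, vol.~8, art.~52, 2014.

\bibitem{vdS}
A.~J. van der Schaft, S.~Rao, and B.~Jayawardhana, ``A network dynamics approach
to chemical reaction networks,'' \emph{Int. J. Control}, vol.~89, no.~4,
pp.~731--745, 2016.

\bibitem{Enns}
D.~F. Enns, ``Model reduction with balanced realizations: An error bound and a
frequency weighted generalization,'' in \emph{Proc. 23rd IEEE Conf. Decision and
Control}, 1984, pp.~127--132.

\bibitem{LA}
Y.~Liu and B.~D.~O. Anderson, ``Singular perturbation approximation of balanced
systems,'' \emph{Int. J. Control}, vol.~50, no.~4, pp.~1379--1405, 1989.

\bibitem{RV}
T.~Reis and E.~Virnik, ``Positivity preserving balanced truncation for
descriptor systems,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~4,
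pp.~2600--2619, 2009.

\bibitem{BSJ}
B.~Besselink, H.~Sandberg, and K.~H. Johansson, ``Clustering-based model
reduction of networked passive systems,'' \emph{IEEE Trans. Autom. Control},
vol.~61, no.~10, pp.~2958--2973, 2016.

\bibitem{LZ}
N.~Leiter and D.~Zelazo, ``Interface-preserving $\mathcal H_\infty$ model
reduction of network systems,'' arXiv:2611.12583, 2026.

\bibitem{NBJ}
M.~A. Prawira Negara, A.~M. Burohman, and B.~Jayawardhana, ``Kron-based
model-order reduction of open mass-action kinetics chemical reaction networks,''
arXiv:2203.16135, 2022.

\bibitem{Ost}
A.~Ostrowski, ``\"Uber die Determinanten mit \"uberwiegender Hauptdiagonale,''
\emph{Comment. Math. Helv.}, vol.~10, pp.~69--96, 1937.

\bibitem{Ran}
A.~Rantzer, ``Distributed control of positive systems,'' arXiv:1203.0047, 2012.

\end{thebibliography}
\end{document}
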